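\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\paths}{\mathcal{P}}
\newcommand{\opt}{C^{OPT}}

\title{Where Average Unfairness Always Improves on Loaded Unfairness,\\ and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su et al.\ showed that on parallel links, constraining average unfairness is strictly cheaper than constraining loaded unfairness at the same tolerance $\beta>0$, unless neither constraint costs anything. We determine how far this result extends for standard latency functions, those for which $x\ell(x)$ is convex. Strict improvement holds for all instances on a directed multi-commodity network if and only if the paths of each commodity form an extension-parallel network and commodities share only edges that they cannot avoid. On these networks we prove that the relative efficiency losses under the two constraints satisfy
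\[
\Delta^A\le \frac{\Delta^L}{1+\beta\Delta^L}.
\]
The bound is best possible: every nonnegative pair satisfying it is a limit of Pigou instances with polynomial latencies of growing degree. The same networks are exactly those on which the optimal cost under average unfairness is always convex in the tolerance. On every other network, and for every degree $d>2\beta$, we construct polynomial latencies for which the two constraints have the same positive loss. With unrestricted degree, this common loss can approach $1/\beta$ on single-commodity series-parallel networks, and it is unbounded with two commodities.
\end{abstract}

\section{Introduction}
A flow of minimum total latency may send some users along much slower routes than others with the same endpoints. The constrained system optimum (CSO) problem limits this disparity: it asks for the cheapest flow whose unfairness is at most $1+\beta$. The answer depends on the measure of unfairness. \emph{Loaded unfairness} compares the slowest user of a commodity with the fastest. \emph{Average unfairness}, introduced by Su, Alanqary, Ferguson, Wu, Bayen and Sastry \cite{su}, compares the average user with the fastest.

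The average constraint is the weaker one, so its optimal cost $C^A$ is at most the optimal cost $C^L$ under the loaded constraint. A planner who gives up the guarantee for the slowest user would like to know that something is gained in return. Su et al.\ prove that on parallel links $C^A<C^L$ whenever $C^L$ exceeds the unconstrained optimum \cite[Corollary 4]{su}. They deduce this from a sufficient condition, that some solution of the loaded problem uses a minimum-latency path \cite[Proposition 4]{su}. They also give a Braess instance with no improvement \cite[Example 6]{su}, and ask for sharper conditions. Their argument is by continuity and gives no bound on the size of the gain.

In this work, we identify all networks on which strict improvement is guaranteed, and we find the largest gain that can be guaranteed on them in terms of $\beta$, $C^L$ and the optimal cost. We call these networks \emph{laminar}. For one commodity they are the extension-parallel networks, so the result of Su et al.\ extends beyond parallel links but not to all series-parallel networks.

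Our contributions, all for standard latency functions, are the following.
\begin{enumerate}
\item We show that a network guarantees strict improvement if and only if it is laminar (Theorem~\ref{thm:main}). Laminarity also characterizes the networks on which the sufficient condition of \cite{su} always holds, and those on which $C^A$ is always convex in $\beta$.
\item On laminar networks, we prove $\Delta^A\le\Delta^L/(1+\beta\Delta^L)$, where $\Delta^A$ and $\Delta^L$ are the losses relative to the optimal cost. Pigou instances of growing degree approach every pair allowed by this inequality (Theorem~\ref{thm:tight}).
\item On each non-laminar network, we construct an instance with $\Delta^A=\Delta^L>0$, using constants and monomials of any given degree $d>2\beta$ (Theorem~\ref{thm:fail}). We also show that the common loss can be large (Examples~\ref{ex:chain} and~\ref{ex:two}).
\end{enumerate}

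\subsection{Related Work}
\textbf{Unfairness constraints and approximate equilibria.}
The CSO problem goes back to Jahn et al.\ \cite{jahn}. Correa et al.\ \cite{correa} bound the loaded unfairness of optimal flows. Basu et al.\ \cite{basu} separate flows of bounded loaded unfairness from approximate equilibria, in which used paths are also compared with unused ones. Our negative results rest on this difference. Jalota et al.\ \cite{jalota} compute fair flows by interpolating between the equilibrium and optimum objectives, and also test convex combinations of the two flows. Our upper bound starts from a convex combination of flows and then repairs it.

Christodoulou et al.\ \cite{cks} determine the price of stability of approximate equilibria for polynomial latencies, which bounds the worst case of $\Delta^L$. Cheng and Jiang \cite{cheng} compare the costs of approximate and exact equilibria, and obtain different bounds for series-parallel and general networks. These results do not compare $C^A$ with $C^L$ on the same instance. The only such comparison we know of is that of \cite{su}.

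\textbf{Network topology.}
The forbidden pattern of three paths used below is the \emph{bad configuration} of Holzman and Law-Yone \cite{hl97,hl03}, who related it to extension-parallel networks and strong equilibria. Milchtaich \cite{milchtaich} showed that the undirected analogue of this class characterizes the weak Pareto efficiency of Nash flows; see also \cite{efm} for atomic games. Lemma~\ref{lem:level} can be read as a strengthening of that efficiency property. Multi-commodity characterizations are known for other properties, including the absence of Braess's paradox \cite{cdh} and the benefit of diverse preferences \cite{cole}. The device of raising edge latencies for the purpose of analysis, used in Lemma~\ref{lem:mix}, appears in a different form in \cite{rt}.

\section{Preliminaries}
We use the model and the unfairness measures of \cite{su}.

\subsection{The Model}
A \emph{network} $G$ is a finite directed graph $(V,E)$ with $k$ commodities $(s_i,t_i)$, $s_i\ne t_i$. Cycles and parallel edges are allowed. The set $\paths_i$ of simple $s_i$-$t_i$ paths is nonempty. We treat paths as edge sets and distinguish paths of different commodities. No path in $\paths_i$ contains another. For $S\subseteq E$, let $\paths_i[S]$ consist of the paths in $\paths_i$ contained in $S$.

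An \emph{instance} on $G$ specifies rates $r_i>0$ and latency functions $\ell_e$. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $\ell_e$ is nonnegative, continuous, nondecreasing and \emph{standard}, that is, $x\ell_e(x)$ is convex.
\end{assumption}

Su et al.\ also assume differentiability. Our upper bounds do not need it, and all our examples satisfy it.

A \emph{flow} $f$ assigns $f_P\ge0$ to each path, with $\sum_{P\in\paths_i}f_P=r_i$. It \emph{uses} $P$ if $f_P>0$. We write
\[
f_e=\sum_{P\ni e}f_P,\qquad \ell_P(f)=\sum_{e\in P}\ell_e(f_e),\qquad C_i(f)=\sum_{P\in\paths_i}f_P\ell_P(f).
\]
The \emph{cost} of $f$ is $C(f)=\sum_iC_i(f)=\sum_ef_e\ell_e(f_e)$.

\subsection{Nash and Optimal Flows}
An \emph{optimal flow} attains the minimum cost $\opt$. A \emph{Nash flow} uses only minimum-latency paths for each commodity. Nash flows exist and all have the same cost \cite{bmw,rt}. We will use the Beckmann potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e(x)\,dx$. When flow is moved from $P$ to $Q$, its derivative is $\ell_Q(f)-\ell_P(f)$.

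\subsection{Unfairness}
Let $\lambda_i(f)$ and $\Lambda_i(f)$ be the least and greatest latency of a used path of commodity $i$. We drop the index when $k=1$.

\begin{definition}[Loaded and average unfairness]
With $0/0=1$ and $c/0=\infty$ for $c>0$,
\[
U^L(f)=\max_i\frac{\Lambda_i(f)}{\lambda_i(f)},\qquad U^A(f)=\max_i\frac{C_i(f)}{r_i\lambda_i(f)}.
\]
For $X\in\{A,L\}$ and $\beta\ge0$, let $C^X(\beta)=\min\{C(f):U^X(f)\le1+\beta\}$, and let $OPT^X(\beta)$ be the set of minimizers. If $\opt>0$, the \emph{loss} is $\Delta^X(\beta)=C^X(\beta)/\opt-1$.
\end{definition}

A path used by a flow is used by all nearby flows. Hence $\lambda_i$ is upper semicontinuous, $\Lambda_i$ is lower semicontinuous, and both constraint sets are compact. They contain the Nash flows, so the minima exist. Since $U^A\le U^L$, every Nash flow $f^{NE}$ satisfies
\begin{equation}\label{eq:chain}
\opt\le C^A(\beta)\le C^L(\beta)\le C(f^{NE}).
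\end{equation}

\section{Characterization and Improvement Bounds}
\subsection{The Characterization}
We first define the class of networks that appears in the main result.

\begin{definition}[Laminar network]
Paths $Q,A,B$ of one commodity form a \emph{crossing triple} $(Q;A,B)$ if neither of $A\cap Q$ and $B\cap Q$ contains the other. An edge is \emph{coupling} if it lies on some but not all paths of one commodity, and also on a path of another commodity. A network is \emph{laminar} if it has no crossing triple and no coupling edge.
\end{definition}

\begin{theorem}\label{thm:main}
For a network $G$, the following are equivalent, where instances range over all those on $G$ that satisfy Assumption~\ref{as}.
\begin{enumerate}
\item[(a)] $G$ is laminar.
\item[(b)] For every instance and $\beta>0$, if $C^L(\beta)>\opt$ then $C^A(\beta)<C^L(\beta)$.
\item[(c)] For every instance with $\opt>0$ and every $\beta>0$,
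\begin{equation}\label{eq:main}
\Delta^A(\beta)\le\frac{\Delta^L(\beta)}{1+\beta\Delta^L(\beta)}.
\end{equation}
\item[(d)] For every instance, $C^A$ is a convex function on $[0,\infty)$.
\item[(e)] For every instance and $\beta>0$, some flow in $OPT^L(\beta)$ uses a minimum-latency path of each commodity.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:pos} shows that (a) implies (b)--(e). Theorem~\ref{thm:fail} shows that each of (b)--(e) fails if (a) does.
\end{proof}

\begin{remark}
Extension-parallel networks are built from single edges by parallel composition and by adding one edge in series. A commodity has no crossing triple exactly when the union of its paths is extension-parallel \cite{hl03}. Our proofs do not use this description. The absence of coupling edges says that an edge available to several commodities is unavoidable for each of them.
\end{remark}

\subsection{Upper Bound}
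The main difficulty is that $U^A$ is discontinuous: a small amount of flow on a previously unused fast path lowers $\lambda$ abruptly. The next lemma shows that on a laminar network, all paths can be brought up to a prescribed latency $m$. The resulting cost is no greater than if the users faster than $m$ were simply made to wait.

In Lemmas~\ref{lem:level} and~\ref{lem:mix}, the network is laminar, $k=1$ and $r_1=1$. We denote the cost of a Nash flow by $N$. It is also the minimum path latency in every Nash flow.

\begin{lemma}\label{lem:level}
Let $0\le m\le N$, and define $\Psi_m(h)=\sum_Ph_P\max\{m,\ell_P(h)\}$. For every flow $h$ there is a flow $g$ such that
\[
\ell_P(g)\ge m\ \text{ for every path }P,\qquad C(g)\le\Psi_m(h),\qquad \Lambda(g)\le\max\{m,\Lambda(h)\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of flows $g$ with $\Psi_m(g)\le\Psi_m(h)$ and $\Lambda(g)\le\max\{m,\Lambda(h)\}$. It is compact and contains $h$. Choose $g\in\mathcal F$ minimizing $\Phi$. Since $C\le\Psi_m$, only the first claim needs proof.

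Suppose that a minimum-latency path $Q$ has $\ell_Q(g)<m$. Then $g$ is not a Nash flow, so it uses a path strictly slower than $Q$. Among these paths, choose $P$ with $|P\cap Q|$ largest. Obtain $g'$ by moving a small amount of flow from $P$ to $Q$. Then $\Phi(g')<\Phi(g)$. Each path $D$ used by $g'$ is of one of two kinds.
\begin{enumerate}
\item $\ell_D(g)=\ell_Q(g)$. Then $\ell_D(g')<m$ if the amount moved is small enough.
\item $\ell_D(g)>\ell_Q(g)$. Then $0<g'_D\le g_D$, so $|D\cap Q|\le|P\cap Q|$. Since $(Q;D,P)$ is not crossing, $D\cap Q\subseteq P\cap Q$. Thus $D$ avoids $Q\setminus P$, the set of edges whose load increased, and $\ell_D(g')\le\ell_D(g)$.
\end{enumerate}
It follows that $\Lambda(g')\le\max\{m,\Lambda(g)\}$. Also, no term of
\[
\Psi_m(g)=m+\sum_Dg_D\max\{0,\ell_D(g)-m\}
\]
increases when $g$ is replaced by $g'$. Hence $g'\in\mathcal F$, contradicting the choice of $g$.
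\end{proof}

As a consequence, we recover the weak Pareto efficiency of Nash flows (cf.\ \cite{milchtaich}):
\begin{equation}\label{eq:pareto}
\Lambda(h)\ge N\qquad\text{for every flow }h.
\end{equation}
Otherwise, Lemma~\ref{lem:level} with $m=\Lambda(h)$ would give a Nash flow of cost $m<N$.

We next show that cost and minimum latency can be interpolated together.

\begin{lemma}\label{lem:mix}
For $j=0,1$, let $f^j$ be a flow and let $0\le m_j\le\min\{\lambda(f^j),N\}$. For every $\alpha\in[0,1]$ there is a flow $g$ with
\[
\lambda(g)\ge(1-\alpha)m_0+\alpha m_1,\qquad C(g)\le(1-\alpha)C(f^0)+\alpha C(f^1).
\]
\end{lemma}
\begin{proof}
We have $\Psi_{m_j}(f^j)=C(f^j)$. By Lemma~\ref{lem:level}, we may therefore assume that $\ell_P(f^j)\ge m_j$ for all paths $P$, used or not. Put $m=(1-\alpha)m_0+\alpha m_1$, $h=(1-\alpha)f^0+\alpha f^1$, and
\[
\tau_e=(1-\alpha)\ell_e(f^0_e)+\alpha\ell_e(f^1_e),\qquad
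c_e=(1-\alpha)f^0_e\ell_e(f^0_e)+\alpha f^1_e\ell_e(f^1_e).
\]
Since $\ell_e$ is standard, $h_e\ell_e(h_e)\le c_e$. Since it is nondecreasing,
\[
c_e-h_e\tau_e=\alpha(1-\alpha)(f^1_e-f^0_e)\bigl(\ell_e(f^1_e)-\ell_e(f^0_e)\bigr)\ge0.
\]
Every path $P$ has $\sum_{e\in P}\tau_e\ge m$. Therefore
\[
\Psi_m(h)\le\sum_Ph_P\sum_{e\in P}\max\{\tau_e,\ell_e(h_e)\}
=\sum_eh_e\max\{\tau_e,\ell_e(h_e)\}\le\sum_ec_e.
\]
The last sum is $(1-\alpha)C(f^0)+\alpha C(f^1)$. Apply Lemma~\ref{lem:level} to $h$ and $m$.
\end{proof}

To prove \eqref{eq:main}, we interpolate between an optimal flow and one of two flows. If the loaded solution leaves enough slack in the average constraint, we use it. If it does not, then the Nash flow is not much more expensive, and we use the Nash flow.

\begin{proposition}\label{prop:pos}
Every laminar network satisfies (b)--(e) of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
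If $\opt=0$, an optimal flow uses only paths of latency zero. It solves both CSO problems at every tolerance, and all claims hold. If $\opt>0$, then (b) follows from (c). We first prove (c)--(e) for $k=1$, rescaling so that $r_1=1$ and $\opt=1$.

\emph{Proof of (c).} Let $f$ be a flow with $U^A(f)\le1+\beta$ and $C(f)\le N$. Define its slack as $\sigma(f)=(1+\beta)\lambda(f)-C(f)\ge0$. Apply Lemma~\ref{lem:mix} with $f^0$ optimal, $m_0=0$, $f^1=f$, $m_1=\lambda(f)\le N$ and $\alpha=1/(1+\sigma(f))$. Since $1-\alpha=\alpha\sigma(f)$, the resulting flow satisfies
\[
C(g)\le1-\alpha+\alpha C(f)=(1+\beta)\alpha\lambda(f)\le(1+\beta)\lambda(g).
\]
Thus $g$ meets the average constraint, and
\begin{equation}\label{eq:slack}
\Delta^A(\beta)\le\frac{C(f)-1}{1+\sigma(f)}.
\end{equation}

Now let $f\in OPT^L(\beta)$ and $x=\Delta^L(\beta)=C(f)-1$. By \eqref{eq:chain}, inequality \eqref{eq:slack} applies to $f$. If $\sigma(f)\ge\beta x$, it gives \eqref{eq:main}. Otherwise, \eqref{eq:pareto} yields
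\[
N\le\Lambda(f)\le(1+\beta)\lambda(f)=1+x+\sigma(f)\le1+(1+\beta)x.
\]
A Nash flow has slack $\beta N$, and $(N-1)/(1+\beta N)$ is increasing in $N$. Applying \eqref{eq:slack} to a Nash flow, we obtain
\[
\Delta^A(\beta)\le\frac{N-1}{1+\beta N}\le\frac{(1+\beta)x}{1+\beta+\beta(1+\beta)x}=\frac{x}{1+\beta x}.
\]

\emph{Proof of (d).} Let $0\le\beta_0<\beta_1$, $\theta\in[0,1]$ and $\beta=(1-\theta)\beta_0+\theta\beta_1$. Choose $f^j\in OPT^A(\beta_j)$ and put $m_j=C(f^j)/(1+\beta_j)$. Then $m_j\le\min\{\lambda(f^j),N\}$, $C(f^0)\ge C(f^1)$ and $m_0\ge m_1>0$. By continuity, there is $\alpha\in[0,1]$ such that $\alpha m_1=\theta m$, where $m=(1-\alpha)m_0+\alpha m_1$. Lemma~\ref{lem:mix} gives a flow $g$ with $\lambda(g)\ge m$ and
\[
C(g)\le(1-\alpha)C(f^0)+\alpha C(f^1)=(1-\theta)m(1+\beta_0)+\theta m(1+\beta_1)=(1+\beta)m.
\]
Hence $U^A(g)\le1+\beta$. Since $m\ge m_1$, we have $\alpha\ge\theta$, so $C^A(\beta)\le C(g)\le(1-\theta)C(f^0)+\theta C(f^1)$.

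\emph{Proof of (e).} Choose $f$ maximizing the upper semicontinuous function $\lambda$ on the compact set $OPT^L(\beta)$. Apply Lemma~\ref{lem:level} with $h=f$ and $m=\lambda(f)\le N$. The resulting flow $g$ has $C(g)\le C(f)$, and its used paths have latencies in $[m,(1+\beta)m]$. Thus $g\in OPT^L(\beta)$, and $\lambda(g)=m$ by the choice of $f$. No path has latency below $m$ under $g$, which proves (e).

\emph{Several commodities.} An edge available to two or more commodities is unavoidable for each of them. Its load is the same in every flow, so we may replace its latency by a constant. The instance then splits into $k$ independent laminar single-commodity instances, and $\opt$, $C^A$ and $C^L$ are the sums of the corresponding values. This gives (d) and (e). Each loss is the average of the commodities' losses, weighted by their optimal costs; commodities of optimal cost zero contribute nothing. Since $x/(1+\beta x)$ is concave, (c) follows from Jensen's inequality.
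\end{proof}

\subsection{Lower Bound}
We now show that \eqref{eq:main} is the only relation between the two losses, even on two parallel links. We begin by computing the losses in a family of Pigou instances.

\begin{example}\label{ex:pigou}
Fix $\beta>0$, $q\in(0,1)$ and $0\le a\le q/(\beta+q)$. Note that $q/(\beta+q)<1/(1+\beta)$. Route one unit over two parallel edges with latencies $1$ and
\[
\ell(z)=a+\Bigl(\frac{z}{1-q}\Bigr)^d.
\]
If the variable edge has load $z$ and latency $u=\ell(z)$, the cost is $1-z(1-u)$. If $u>1$, the cost is at least $1$. If $u\le1$, then $z\le1-q$, and the cost is at least
\[
c(u)=q+(1-q)u.
\]
Conversely, each fixed $u\in(a,1)$ is attained at $z=(1-q)(u-a)^{1/d}$, with cost tending to $c(u)$ as $d\to\infty$.

A flow of cost below $1$ uses both edges and has $u<1$. It meets the loaded constraint exactly when $u\ge1/(1+\beta)$. The average constraint requires $c(u)\le(1+\beta)u$, that is, $u\ge q/(\beta+q)$. Each fixed $u$ strictly between this threshold and $1$ meets the average constraint for large $d$. Hence, as $d\to\infty$,
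\begin{equation}\label{eq:limits}
\opt\to q+(1-q)a,\qquad C^A(\beta)\to\frac{(1+\beta)q}{\beta+q},\qquad C^L(\beta)\to\frac{1+\beta q}{1+\beta}.
\end{equation}
\end{example}

\begin{theorem}\label{thm:tight}
Fix $\beta>0$. Over all instances on laminar networks with standard latencies and $\opt>0$, the closure of the set of pairs $(\Delta^L(\beta),\Delta^A(\beta))$ is
\[
\Bigl\{(x,y):x\ge0,\ \ 0\le y\le\frac{x}{1+\beta x}\Bigr\}.
\]
Pigou instances with polynomial latencies of unrestricted degree already give this closure.
\end{theorem}
\begin{proof}
One inclusion is Proposition~\ref{prop:pos}. For the other, write $\varphi(x)=x/(1+\beta x)$. With $a=0$, the limits \eqref{eq:limits} give
\[
\Delta^L(\beta)\to x':=\frac{1-q}{(1+\beta)q},\qquad \Delta^A(\beta)\to\frac{1-q}{\beta+q}=\varphi(x').
\]
As $q$ ranges over $(0,1)$, $x'$ takes every positive value.

Now let $x>0$ and $0\le y\le\varphi(x)$. The continuous function $(1+x')/(1+\varphi(x'))$ is at most $(1+x)/(1+y)$ at $x'=x$ and tends to infinity with $x'$. Choose $x'\ge x$ at which it equals $(1+x)/(1+y)$, and fix the corresponding $q$. As $a$ increases from $0$ to $q/(\beta+q)$, the limit of $C^L(\beta)/C^A(\beta)$ is unchanged, while the limit of $\Delta^A(\beta)$ falls continuously from $\varphi(x')\ge y$ to $0$. When the latter equals $y$, the limit of $\Delta^L(\beta)$ equals $x$. The remaining point $(0,0)$ lies in the closure of these pairs.
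\end{proof}

\section{Networks Without Strict Improvement}
\subsection{A Counterexample on Every Non-Laminar Network}
In this subsection we prove the converse direction of Theorem~\ref{thm:main}. It holds at each fixed tolerance. Affine latencies suffice when $\beta<1/2$, and quartic latencies when $\beta<2$.

\begin{theorem}\label{thm:fail}
Let $G$ be a non-laminar network, let $d\ge1$ be an integer, and let $0<\beta<d/2$. There is an instance on $G$, with each latency a constant or a positive multiple of $x^d$, such that
\begin{equation}\label{eq:flat}
C^A(\beta')=C^L(\beta')=C^L(0)>\opt>0\qquad\text{for all }\beta'\in[0,\beta].
\end{equation}
In this instance $C^A$ is not convex, and there is a commodity for which no flow in $OPT^L(\beta)$ uses a minimum-latency path.
\end{theorem}

The idea, as in \cite[Example 6]{su}, is to find a perfectly fair flow that can be improved only by opening a much faster path. The following definition isolates the structure needed for this. Figure~\ref{fig:traps} shows two small cases.

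\begin{definition}[Trap]
A \emph{trap} consists of a commodity $i$, a set $S\subseteq E$ and disjoint sets $K,T\subseteq S$, with $\kappa=|K|\in\{1,2\}$, such that the following hold.
\begin{enumerate}
\item[(T1)] Every path in $\paths_i[S]$ contains at least $\kappa$ edges of $K\cup T$, and some $Q\in\paths_i[S]$ avoids $T$.
\item[(T2)] There are $A,B\in\paths_i[S]$, possibly equal, with $A\cap B\cap K=\emptyset$. Each contains exactly one edge of $T$ and exactly $\kappa-1$ edges of $K$.
\item[(T3)] If $\kappa=1$, some commodity $j\ne i$ has a path $R\in\paths_j[S]$ that contains $K$ and, for every $\theta>1$, minimizes $|R\cap K|+\theta|R\cap T|$ over $\paths_j[S]$.
\end{enumerate}
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,thick,v/.style={circle,draw,minimum size=0.55cm,inner sep=1pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (m) at (2.5,0) {};
\node[v] (t) at (5,0) {$t$};
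\draw (s) to[bend left] node[above] {$a$} (m);
\draw (s) to[bend right] node[below] {$b'$} (m);
\draw (m) to[bend left] node[above] {$b$} (t);
\draw (m) to[bend right] node[below] {$a'$} (t);
\node[v] (s1) at (7.5,0.6) {$s_i$};
\node[v] (s2) at (9,-0.7) {$s_j$};
\node[v] (tt) at (10.5,0.6) {$t$};
\draw (s1) -- node[above] {$z$} (tt);
\draw (s1) -- (s2);
\draw (s2) -- node[below right] {$e$} (tt);
\end{tikzpicture}
\caption{Two traps. Left: $K=\{a,b\}$ and $T=\{a',b'\}$. Right: $K=\{e\}$ and $T=\{z\}$.}
\label{fig:traps}
\end{figure}

\begin{lemma}\label{lem:cross}
A network with a crossing triple has a trap.
\end{lemma}
\begin{proof}
Fix a commodity $i$ with a crossing triple. Let $S$ be inclusion-minimal such that $\paths_i[S]$ contains one. Every crossing triple in $\paths_i[S]$ then has union $S$.

\emph{Step 1: some crossing triple $(Q;A,B)$ in $\paths_i[S]$ has $A\cap B\subseteq Q$.}
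Take any crossing triple in $\paths_i[S]$, with edges $a\in(A\cap Q)\setminus B$ and $b\in(B\cap Q)\setminus A$. Suppose there is an edge $c\in(A\cap B)\setminus Q$. Each of the three paths contains a different pair from $\{a,b,c\}$, and orients that pair by the order of traversal. Every orientation of a triangle has a directed path of length two. After renaming, we may thus assume that $A$ traverses $a$ before $c$, and $B$ traverses $c$ before $b$. The walk that follows $B$ through $c$ and then follows $A$ avoids both $a$ and $b$. Hence $A\cup B$ contains a third path of $\paths_i$.

Let $v_0,\dots,v_n$ be the vertices of $A$ in order. Cut $B$ at all vertices that it shares with $A$, and call the pieces that are not edges of $A$ \emph{detours}. Detours share no edge with $A$ or with each other. There are at least two of them, since otherwise $A\cup B$ would contain at most two paths of $\paths_i$. Let the first run from $v_p$ to $v_q$, and the last from $v_{p'}$ to $v_{q'}$. The simple path $B$ begins with $v_0,\dots,v_p$, ends with $v_{q'},\dots,v_n$, and visits $v_q$ and $v_{p'}$ in between. Therefore $p<q<q'$ and $p<p'<q'$.

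Let $X$ be the path that follows $A$ except for the first detour, and $Y$ the path that follows $A$ except for the last detour. Then $X\cap Y\subseteq A$. The edge of $A$ leaving $v_p$ lies in $Y\setminus X$, and the edge of $A$ entering $v_{q'}$ lies in $X\setminus Y$. So $(A;X,Y)$ is a crossing triple of the required kind.

\emph{Step 2: constructing the trap.}
Take $(Q;A,B)$ with $A\cap B\subseteq Q$ from Step 1, and choose
\[
a\in(A\cap Q)\setminus B,\qquad b\in(B\cap Q)\setminus A,\qquad a'\in A\setminus Q,\qquad b'\in B\setminus Q.
\]
Then $a'\notin B$ and $b'\notin A$. Put $K=\{a,b\}$ and $T=\{a',b'\}$. Condition (T2) holds, (T3) is vacuous, and $Q$ avoids $T$. It remains to show that every $D\in\paths_i[S]$ contains two edges of $K\cup T$.

We use the following observation about paths $D,X\in\paths_i[S]$:
\begin{equation}\label{eq:obs}
D\cup X\cup Q\ne S\ \text{ and }\ D\cap X\not\subseteq Q\quad\Longrightarrow\quad D\cap Q=X\cap Q.
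\end{equation}
Indeed, $(D;X,Q)$ is not crossing, which forces $D\cap Q\subseteq X$. Symmetrically, $X\cap Q\subseteq D$.

If $D$ contains both edges of $T$, we are done. If it contains exactly one, say $b'$, then $D$, $B$ and $Q$ avoid $a'$. By \eqref{eq:obs}, $D$ also contains $b$. Finally, suppose that $D$ avoids $T$. If $D\ne Q$, it has an edge outside $Q$, which by symmetry we may assume lies in $A$. Since $D$, $A$ and $Q$ avoid $b'$, \eqref{eq:obs} gives $D\cap Q=A\cap Q$. Then $(Q;D,B)$ is a crossing triple avoiding $a'$, contrary to the minimality of $S$. So $D=Q$, which contains $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:couple}
A network with a coupling edge has a trap.
\end{lemma}
\begin{proof}
Call $(e,P,Q,R)$ a \emph{witness in $S$} if, for some $i\ne j$,
\[
P,Q\in\paths_i[S],\qquad R\in\paths_j[S],\qquad e\in(Q\cap R)\setminus P.
\]
Let $S$ be an inclusion-minimal set with a witness. Every witness in $S$ satisfies $P\cup Q\cup R=S$.

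\emph{Case 1: for some witness, $e$ lies on every path of $\paths_j[S]$.}
Put $K=\{e\}$. The set $S\setminus Q$ meets every path of $\paths_i[S]$ that avoids $e$. Let $T$ be a minimal subset of $S\setminus Q$ with this property. It is nonempty because $P$ avoids $e$. By minimality, some $A\in\paths_i[S]$ avoids $e$ and meets $T$ exactly once. This gives (T1), and (T2) with $B=A$. For (T3), take a path of $\paths_j[S]$ with the fewest edges of $T$.

\emph{Case 2: for every witness, some path of $\paths_j[S]$ avoids $e$.}
We first find a witness with $Q\cup R\ne S$. Suppose that $(e,P,Q,R)$ is a witness with $Q\cup R=S$. Choose $R'\in\paths_j[S]$ avoiding $e$, and an edge $x\in R'\setminus R$. Then $x\in Q$, so $(x,R,R',Q)$ is a witness with the commodities exchanged. By the case assumption, some $D\in\paths_i[S]$ avoids $x$. Since $D\ne Q$, there is an edge $e'\in D\setminus Q$, and it must lie in $R$. Now $(e',Q,D,R)$ is a witness with $x\notin D\cup R$, as desired.

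So take a witness $(e,P,Q,R)$ and an edge $z\in S\setminus(Q\cup R)$. Any path in $\paths_i[S]$ or $\paths_j[S]$ that avoids $e$ forms a witness together with $Q$ and $R$, and therefore contains $z$. Put $K=\{e\}$, $T=\{z\}$ and $A=B=P$. Every path of either commodity in $S$ meets $K\cup T$, while $Q$ and $R$ meet it only in $e$. Conditions (T1)--(T3) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take a trap from Lemma~\ref{lem:cross} or Lemma~\ref{lem:couple}.

\emph{The instance.} Choose $\delta>0$ with $d(1/2-\delta)>\beta$. Set $r_i=1$, and give the other commodities positive rates with sum at most $\delta$. For $\epsilon\in(0,1)$, define weights
\[
w_e=\begin{cases}
1&e\in K,\\
1+\epsilon&e\in T,\\
0&e\in S\setminus(K\cup T),\\
2|E|+1&e\notin S,
\end{cases}
\qquad\qquad w(P)=\sum_{e\in P}w_e.
\]
Every path within $S$ is lighter than every path leaving $S$. Let $f$ send half of commodity $i$ along $A$ and half along $B$, and each other commodity along a single path of minimum weight. If $\kappa=1$, choose the path $R$ of (T3) for commodity $j$. There are finitely many paths and their weights are affine in $\epsilon$, so one flow $f$ serves for all sufficiently small $\epsilon$. By (T2) and (T3),
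\begin{equation}\label{eq:loads}
f_e>0\ \text{ for }e\in K,\qquad \sum_{e\in K}f_e\le\kappa-1+\kappa\delta.
\end{equation}
Define the latencies by
\[
\ell_e(x)=\frac{(x/f_e)^d}{d+1}\quad(e\in K),\qquad \ell_e(x)=w_e\quad(e\notin K).
\]
Under $f$, both $A$ and $B$ have latency $1+\epsilon+(\kappa-1)/(d+1)$. Hence $U^L(f)=1$.

\emph{Costs relative to $f$.} The derivative of $x\ell_e(x)$ at $f_e$ is $w_e$ for every edge. Thus every flow $g$ satisfies
\[
C(g)-C(f)=\sum_ew_e(g_e-f_e)+\sum_{e\in K}H_e(g_e),
\]
where $H_e(x)=x\ell_e(x)-f_e\ell_e(f_e)-(x-f_e)$. Each $H_e$ is strictly convex, does not depend on $\epsilon$, and has $H_e(f_e)=H_e'(f_e)=0$.

Call a path \emph{fast} if it belongs to $\paths_i[S]$ and avoids $T$. By (T1), a fast path contains $K$, has weight $\kappa$, and has the same latency as $Q$ under every flow. All other paths of commodity $i$ have weight at least $\kappa+\epsilon$, and $A$ and $B$ have exactly this weight. Moving an amount $\eta$ from $A$ to $Q$ changes the cost by $-\epsilon\eta+O(\eta^2)$, so $C(f)>\opt$. If $g$ sends a total of $\mu(g)\le1$ along fast paths, then
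\begin{equation}\label{eq:gain}
C(g)-C(f)\ge-\epsilon\mu(g)+\sum_{e\in K}H_e(g_e).
\end{equation}

\emph{Cheap flows cannot use a fast path.} Let $C(g)\le C(f)$. By \eqref{eq:gain}, $H_e(g_e)\le\epsilon$ for $e\in K$. As $\epsilon\to0$, uniformly over all such $g$, we therefore have $g_e=f_e+o(1)$ and $\ell_e(g_e)=1/(d+1)+o(1)$ for $e\in K$. It follows that
\[
\ell_Q(g)=\frac{\kappa}{d+1}+o(1),\qquad
\ell_P(g)\ge\kappa-\frac{d}{d+1}|P\cap K|-o(1)\quad(P\in\paths_i),
\]
where the second estimate uses $w(P)\ge\kappa$. Since $\sum_{P\in\paths_i}g_P|P\cap K|\le\sum_{e\in K}g_e$, \eqref{eq:loads} gives
\[
\frac{C_i(g)}{\ell_Q(g)}\ge\frac{\kappa(d+1)-d(\kappa-1+\kappa\delta)}{\kappa}-o(1)
=1+d\Bigl(\frac1\kappa-\delta\Bigr)-o(1).
\]
Fix $\epsilon$ so small that the right side exceeds $1+\beta$. If $C(g)\le C(f)$ and $U^A(g)\le1+\beta$, then
\begin{equation}\label{eq:slow}
\lambda_i(g)\ge\frac{C_i(g)}{1+\beta}>\ell_Q(g).
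\end{equation}
Thus $\mu(g)=0$, and \eqref{eq:gain} gives $C(g)=C(f)$.

\emph{Conclusion.} We have shown that $C^A(\beta)=C(f)$. Since $U^L(f)=1$, for all $\beta'\in[0,\beta]$,
\[
C(f)=C^A(\beta)\le C^A(\beta')\le C^L(\beta')\le C^L(0)\le C(f).
\]
Also $\opt>0$, because a flow of cost zero would meet both constraints. This proves \eqref{eq:flat}. By \eqref{eq:slow}, no flow in $OPT^L(\beta)$ uses a minimum-latency path of commodity $i$.

Finally, in an optimal flow all used paths of a commodity have the same marginal cost, and the marginal cost of a path lies between its latency and $d+1$ times its latency. So optimal flows have $U^A\le U^L\le d+1$, as in \cite{correa}, and $C^A(d)=\opt$. A convex function that is constant on $[0,\beta]$ cannot take a smaller value at $d>\beta$. Hence $C^A$ is not convex.
\end{proof}

\subsection{The Size of the Common Loss}
The loss in Theorem~\ref{thm:fail} is small, because the construction is perturbative. The next two examples show that a loaded constraint can also be expensive while the average constraint recovers none of the loss. Both use polynomials of growing degree.

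\begin{example}[One commodity, series-parallel]\label{ex:chain}
Fix $\beta>0$ and $0<x<1/\beta$. Choose an integer $n\ge2$ with $\beta x+1/n<1$, and put $q=1/(n(1+x))$. Route one unit through $n$ copies in series of Example~\ref{ex:pigou}, with $a=0$. The copies can be optimized independently, so $\opt\to nq=1/(1+x)$ as $d\to\infty$.

Let $f$ send $1/n$ along each path with exactly one constant edge. This flow is used for another purpose in \cite[Example 1.2]{cheng}, and for $n=2$ in \cite{basu,su}. We have $U^L(f)=1$. Since $q<1/n$, we also have $C(f)=1+(n-1)\ell(1-1/n)\to1$. Let $Q$ be the path formed by the variable edges, and let $g$ be a flow with $U^A(g)\le1+\beta$.

Suppose that $g$ does not use $Q$. Then the loads on the constant edges average at least $1/n$. The cost $v+(1-v)\ell(1-v)$ of one copy is convex in this load $v$. Its derivative at $1/n$ is $1-(d+1)\ell(1-1/n)$, which is positive for large $d$. Jensen's inequality then gives $C(g)\ge C(f)$.

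Suppose that $g$ uses $Q$. We apply the cost estimates of Example~\ref{ex:pigou} to each copy. If some variable edge has latency above $1$, then $C(g)\ge1+(n-1)q$. Otherwise,
\[
C(g)\ge nq+(1-q)\ell_Q(g)\ge nq+\frac{1-q}{1+\beta}\,C(g),
\]
and hence
\[
C(g)\ge\frac{nq(1+\beta)}{\beta+q}=\frac{1+\beta}{\beta+\beta x+1/n}.
\]
Both lower bounds exceed $1$ and do not depend on $d$. For large $d$, the flow $f$ therefore solves both CSO problems, and $\Delta^A(\beta)=\Delta^L(\beta)\to x$. By comparison, on a laminar network a loaded loss of $1/\beta$ is at least halved by passing to the average constraint.
\end{example}

\begin{example}[Two commodities]\label{ex:two}
Fix $\beta,x>0$, and put $q=1/(1+x)$. Use the network on the right of Figure~\ref{fig:traps}, which is that of \cite[Example 4]{su}. Let $r_i=1$ and $r_j=2(1+\beta)/q$. A heavy commodity is used to amplify a small delay, as in \cite{bhs}. Give $z$ latency $1$, the unlabeled edge latency $0$, and $e$ the latency
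\[
\ell_e(y)=\Bigl(\frac{y}{r_j+1-q}\Bigr)^d.
\]
Every flow $g$ has $C_i(g)\ge q$: either $g_z\ge q$, or both paths of commodity $i$ have latency at least $1$. For fixed $g_z\in(q,1]$, the total cost tends to $g_z$ as $d\to\infty$. Hence $\opt\to q$, and the perfectly fair flow $f$ with $f_z=1$ has cost tending to $1$.

Every other flow $g$ sends part of commodity $i$ through $e$. If $U^A(g)\le1+\beta$, then $\ell_e(g_e)\ge q/(1+\beta)$, so $C_j(g)\ge2$. For large $d$, the flow $f$ solves both CSO problems, and $\Delta^A(\beta)=\Delta^L(\beta)\to x$.
\end{example}

\section{Conclusion and Future Work}
For standard latency functions, average unfairness is guaranteed to improve strictly on loaded unfairness exactly on laminar networks. On these networks, the guaranteed gain is given by \eqref{eq:main} and cannot be increased. Every other network admits an instance with a positive loss and no gain.

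The instances showing that \eqref{eq:main} is tight have unbounded degree. We have not determined the attainable pairs of losses for a fixed class, such as affine or quartic latencies. It also remains open how often the equality $C^A=C^L$ occurs on non-laminar networks, for example under random demands, since the experiments in \cite{su} suggest that improvement is common on road networks.

\end{document}
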